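# On Recognizing and Exploiting Solvable Robust POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a robust POMDP (RPOMDP), an agent plans under partial observability while an adversary, *nature*, chooses the dynamics. Krale et al. grade such models by *solvability*, that is, by which nature policies suffice for finding an optimal agent policy. We ask whether an algorithm can recognize solvability, and whether solvability makes a model easier to solve. We give three results for models with uncertain sensors. First, if one policy is optimal against every nature policy, then so is a finite controller of singly exponential size. Second, the uncertainty radius up to which this form of trivial solvability holds is computable. The main step shows that every reachable belief can be approximated within a computable number of steps, once nature gets arbitrarily little extra freedom. This needs no positivity or mixing assumption, and it is false for exact sensors. Third, neither conclusion extends to naive solvability.

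## 1 Introduction

Robust POMDPs [2] describe planning problems in which the state is hidden and the probabilities are imprecise. Benchmarks are commonly built by placing intervals around the parameters of a POMDP. Krale et al. [1] point out that such a model may fail to test robustness, because a robust policy can be found by planning against a naive choice of dynamics, or even an arbitrary one. They call these models *naively* and *trivially solvable*, and classify examples by hand or by experiment.

Can these classes be recognized automatically, and are their members easier to solve exactly? Without uncertainty, solvability is of no help. Every POMDP is trivially solvable, yet it may need infinite memory, and its value threshold problem is undecidable [3]. We show that any positive amount of sensor uncertainty changes this. Call a policy *dominant* if it is optimal against every nature policy. When the optimal policy is unique, trivial solvability means exactly that it is dominant. Our contributions are as follows.

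**(1) We show that dominance forces finite memory (Section 3).** A model with a dominant policy has a dominant finite controller of singly exponential size. For rational polytopic models, the exact value is therefore computable.

**(2) We compute the radius of dominance (Section 4).** Given radii $\varepsilon<\varepsilon'$, our algorithm either returns a controller that is dominant at radius $\varepsilon$ or establishes that no dominant policy exists at radius $\varepsilon'$. It rests on an approximation theorem for reachable beliefs that does not assume solvability.

**(3) We establish the limits of both results (Section 5).** Naively solvable interval models are as hard as general POMDPs, and center solvability cannot be recognized even approximately. It is also undecidable whether the radius of dominance is zero.

## 2 Preliminaries: Robust POMDPs

An RPOMDP has finite sets $S,A,\Omega$ of states, actions and observations, an initial belief $b_0$, and a discount factor $\gamma\in(0,1)$. Each pair $(s,a)$ has a compact convex set $U_{s,a}\subseteq\Delta(S\times\Omega)$ and a closed bounded reward interval, possibly a single point. After each action, nature picks a distribution and a reward from these sets. Rewards are not observed.

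A *kernel* is an element $P\in U=\prod_{s,a}U_{s,a}$. We write $P_{a,o}$ for the matrix with entries $P(s',o\mid s,a)$. As in [1], all kernels have the same support. Let $n=|S|\ge2$ and $|A|\ge2$. Let $p\in(0,1/(3n)]$ be a lower bound on the nonzero probabilities of $b_0$ and all kernels, and put $c=\ln(1/p)$. Then $c\ge\max(1,\ln n)$.

**Policies.** An agent policy $\pi$ maps histories $h=a_0o_1\cdots a_{t-1}o_t$ to distributions over actions, and $\pi_h$ denotes its continuation after $h$. A nature policy $\theta\in\Theta$ sees the history, the visited states and the current action. It is *stationary* if it depends only on the current state and action. A *controller* is a deterministic policy implemented by a finite automaton.

Let $B(h)$ be the set of normalizations of the vectors
$$b_0P^1_{a_0,o_1}\cdots P^t_{a_{t-1},o_t},\qquad P^1,\dots,P^t\in U.$$
Since the sets $U_{s,a}$ are convex and chosen from independently, these are exactly the beliefs that nature can induce at $h$. We call them *reachable*.

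**Solvability.** Let $V^{\pi,\theta}$ be the expected discounted reward. A policy is *optimal against* $\overline\Theta\subseteq\Theta$ if it maximizes $\inf_{\theta\in\overline\Theta}V^{\pi,\theta}$. Following [1], a model is *$\overline\Theta$-solvable* if some policy is optimal against both $\overline\Theta$ and $\Theta$. It is *trivially solvable* if this holds for every nonempty $\overline\Theta$.

Three particular choices of $\overline\Theta$ will be used. *Center* solvability uses the centroids of the uncertainty sets, and *RMDP* solvability uses nature's optimal policy under full observability. Both are forms of naive solvability. *Stationary* solvability uses all stationary nature policies.

**Definition 1.** A policy $\pi$ is *dominant* if $V^{\pi,\theta}\ge V^{\pi',\theta}$ for all $\pi'$ and $\theta$.

A dominant policy makes a model trivially solvable, and this is how [1] establishes that property in its example. Conversely, if a trivially solvable model has a unique optimal policy, ignoring unreached histories, then that policy is dominant.

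**Uncertain sensors.** Our positive results require that nature can slightly change the likelihood of each observation.

**Definition 2.** A kernel $P$ has *slack* $\eta\in(0,1]$ in a model if, for all $a,o$ and every diagonal matrix $D$ with diagonal entries in $[e^{-\eta},e^\eta]$, the model has a kernel $P'$ with $P'_{a,o}=P_{a,o}D$.

**Definition 3.** A POMDP $M$ with kernel $P$ and reward $R$ is *noisy* if every state-action pair can produce at least two observations. For $\varepsilon\in[0,1)$, its *lift* $M_\varepsilon$ allows all kernels between $(1-\varepsilon)P$ and $(1+\varepsilon)P$, and all rewards within $\varepsilon$ of $R$.

If $M$ is noisy and $\varepsilon<\varepsilon'$, then all kernels of $M_\varepsilon$ have a common, computable slack $\eta$ in $M_{\varepsilon'}$. Indeed, we can scale the entries for $o$ by $D$ and renormalize each row by scaling its remaining entries by a common factor. Those entries have mass at least $p$, so this factor is $1+O(\eta/p)$.

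All algorithmic statements concern rational input.

## 3 Finite Memory for Dominant Policies

**Theorem 1.** *Suppose some kernel has slack $\eta$ in an RPOMDP. If the model has a dominant policy, then it has a dominant controller with at most*
$$\big(n\ln(1/p)/\eta\big)^{O(n)}$$
*nodes.*

The proof is in Appendix A. The idea is that nature can change log-likelihood ratios by a fixed percentage, however large they are. A dominant policy therefore needs only their logarithms, to bounded precision. Within $K$ steps, this leaves a number of cases polylogarithmic in $K$, so cases must soon repeat.

**Corollary 1.** *Under these assumptions, if the sets $U_{s,a}$ are rational polytopes, then the robust value is rational and can be computed exactly from the model and $\eta$.*

To compute it, evaluate each controller within the size bound by its finite nature MDP [1], and take the maximum. The next two examples show that exponential size is necessary and that nature must be allowed to vary over time.

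**Example 1.** The model emits a fair bit at each step. With probability $1/2$, an idle state stores this bit $z$ and moves through states $(1,z),\dots,(k,z)$ before returning to idle. Arrival at $(k,z)$ is announced. Action $z$ earns $1$ there, action $0$ earns $1$ elsewhere, and all other rewards are zero. The policy that always earns the nominal reward $1$ is dominant in $M_\varepsilon$ for $\varepsilon\le(1-\gamma)/2$. Any optimal controller must remember the last $k-1$ bits, although $n=2k+1$.

**Example 2.** Take states $1,2,1',2'$ and action-independent dynamics, with $b_0(1)=2/3$ and $b_0(2)=1/3$. From state $i\in\{1,2\}$, the model emits:

- *tick* and stays, with probability $1/2$ for $i=1$ and $1/8$ for $i=2$;
- *swap* and moves to $3-i$, with probability $1/4$;
- *quiz* and moves to $i'$, with probability $1/4$.

All remaining probability restarts the model from $b_0$, announced by one of two equally likely symbols. Action $1$ earns $1$ in states $1,2$, action $i$ earns $1$ in state $i'$, and all other rewards are zero.

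Fix a stationary nature policy in $M_\varepsilon$, with $\varepsilon$ small. Outside quizzes, action $1$ is optimal, because changing one action changes one transition by only $O(\varepsilon)$. Let $x$ be the log-odds of state $1$. A restart sets $x=\ln2+O(\varepsilon)$, a tick adds a fixed $\lambda=\ln4+O(\varepsilon)$, and a swap maps $x$ to $\sigma-x$ for a fixed $\sigma=O(\varepsilon)$. Thus $x-\sigma/2=(m+\frac12)\lambda+O(\varepsilon)$, where the integer $m$ depends only on the history.

One policy is therefore optimal against all stationary nature policies. After $\textit{tick}^i\,\textit{swap}\,\textit{tick}^j\,\textit{quiz}$, it must answer $1$ exactly when $j>i$, which no controller can do.

## 4 Computing the Radius of Dominance

To certify dominance, we must check a controller at all beliefs reachable over an unbounded horizon. Discounting does not permit truncation, since a wrong action at any depth destroys exact optimality. The following theorem supplies a finite horizon.

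**Theorem 2.** *Let $\mathcal M$ and $\mathcal M'$ be RPOMDPs with the same $S,A,\Omega,b_0$, and suppose every kernel of $\mathcal M$ has slack $\eta$ in $\mathcal M'$. For each $\delta>0$, there is an $N$, computable from $n,p,\eta,\delta$, with the following property. Every belief reachable in $\mathcal M$ is within $\ell_1$-distance $\delta$ of a belief with the same support that is reachable in $\mathcal M'$ in at most $N$ steps.*

*The same holds for histories that follow a given controller and end at a given node, with $N$ also depending on the number of nodes.*

Without slack, no such computable horizon exists. If a probabilistic automaton reads random, observed letters, then the reachable beliefs are its state distributions. A computable horizon would let us approximate its supremum acceptance probability, which is impossible [3, 4].

We prove Theorem 2 in Appendix B. We cut a history into pieces whose lengths double as we go back in time. At each cut, the relevant log-likelihood ratios, divided by the remaining time, lie in a compact set. We discard the pieces between similar cuts, shorten the remaining ones, and let nature correct the errors.

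For a noisy POMDP, define the *radius of dominance*
$$\rho(M)=\sup\{\varepsilon\in[0,1): M_\varepsilon\text{ has a dominant policy}\}.$$
For $\varepsilon>0$, the lift $M_\varepsilon$ has a dominant policy exactly when it is trivially solvable with a unique optimal policy (Appendix B.3).

**Theorem 3.** *There is an algorithm that takes a noisy POMDP $M$ and radii $0\le\varepsilon<\varepsilon'<1$, and either returns a dominant controller for $M_\varepsilon$ or correctly reports that $M_{\varepsilon'}$ has no dominant policy. Consequently, $\rho(M)$ is computable to any precision.*

In particular, taking $\varepsilon=0$ and decreasing $\varepsilon'$ finds and certifies an exactly optimal controller for every noisy POMDP with $\rho(M)>0$.

## 5 Limits of Solvability

Neither finite memory nor approximate recognition carries over to naive solvability.

**Theorem 4.**

*(a) From any POMDP, one can construct a noisy POMDP whose lifts are center, RMDP and stationary solvable for every $\varepsilon\in(0,1)$. Their robust values equal the original value up to an explicit affine change. Such lifts can require infinite memory, and their value threshold problem is undecidable.*

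*(b) No algorithm distinguishes noisy POMDPs whose lifts are center solvable for every $\varepsilon\in(0,1)$ from those whose lifts are center solvable for none.*

The construction adds a coin with high stakes, on which nature spends all its freedom. We also show that Theorem 3 cannot be strengthened to exact comparisons of the radius.

**Theorem 5.** *Whether $\rho(M)>0$ is undecidable, even for noisy POMDPs with four states and two actions.*

Both proofs are in Appendix C.

## 6 Related Work

**Solvability and sensitivity.** The solvability classes and the nature MDP come from Krale et al. [1]. Kraske et al. [5] compute how much sensor error a given controller tolerates before its value falls below a threshold. Demirci et al. [6] bound the loss caused by incorrect kernels. These works concern values, whereas dominance requires exact optimality among all policies.

**Finite memory.** Rabin [7] proved that probabilistic automata with isolated cut-points accept regular languages, and that these languages are stable under perturbation when the matrices are positive. Sondik [8] obtained finite representations for finitely transient POMDP policies. Theorem 1 derives finite memory from stability, without assuming isolation, positivity or finite transience.

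**Decidability under noise.** Fränzle [9] and Asarin and Bouajjani [10] showed that robustness to noise can restore decidability, using finite abstractions of bounded state spaces. Our errors act on log-likelihood ratios, which are unbounded. Fijalkow et al. [11] showed that changing probabilities once, before the run, does not make the value 1 problem decidable.

The closest technique is Colcombet and Daviaud's approximate comparison of min-plus automata [12]. Our Lemma 3 adapts their idea of approximating length-normalized products along Simon's factorization forests [13]. That approximation allows logarithmic errors proportional to the word length, which is too coarse to determine a belief. Theorem 2 removes these errors by correcting them at successive time scales. Theorem 5 adapts the known undecidability argument for cut-point isolation [14, 15].

## 7 Conclusion & Discussion

With uncertain sensors, a dominant policy has a finite representation, and for lifts its existence can be recognized up to any desired precision in the radius. Naive solvability provides neither guarantee.

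**Limitations.** We do not cover trivially solvable models in which different nature policies require different, tied, optimal agent policies. Slack excludes deterministic observations and need not hold when only transitions are uncertain, as in the lifted benchmarks of [1]. Theorem 3 uses reward intervals, although Theorems 1 and 2 do not need them. Finally, our horizon $N$ is far too large for practical computation.

**Practical recommendations.** A designer can rule out dominant policies at every positive radius by lifting a noisy POMDP that needs infinite memory. By Theorem 4, naive solvability must still be checked separately.

## References

[1] M. Krale, E. M. Bovy, M. F. L. Galesloot, T. D. Simão, and N. Jansen. On evaluating policies for robust POMDPs. In *NeurIPS*, 2025.

[2] T. Osogami. Robust partially observable Markov decision process. In *ICML*, 2015.

[3] O. Madani, S. Hanks, and A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artif. Intell.*, 147, 2003.

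[4] A. Condon and R. J. Lipton. On the complexity of space bounded interactive proofs. In *FOCS*, 1989.

[5] B. Kraske, Q. H. Ho, F. Rossi, M. Lahijanian, and Z. Sunberg. Robustness analysis of POMDP policies to observation perturbations. arXiv:2604.21256, 2026.

[6] Y. E. Demirci, A. D. Kara, and S. Yüksel. Sensitivity to information channel and model perturbations in partially observable stochastic control. arXiv:2508.10658, 2025.

[7] M. O. Rabin. Probabilistic automata. *Inf. Control*, 6, 1963.

[8] E. J. Sondik. The optimal control of partially observable Markov processes over the infinite horizon: Discounted costs. *Oper. Res.*, 26, 1978.

[9] M. Fränzle. Analysis of hybrid systems: An ounce of realism can save an infinity of states. In *CSL*, 1999.

[10] E. Asarin and A. Bouajjani. Perturbed Turing machines and hybrid systems. In *LICS*, 2001.

[11] N. Fijalkow, H. Gimbert, F. Horn, and Y. Oualhadj. Two recursively inseparable problems for probabilistic automata. In *MFCS*, 2014.

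[12] T. Colcombet and L. Daviaud. Approximate comparison of distance automata. In *STACS*, 2013.

[13] I. Simon. Factorization forests of finite height. *Theor. Comput. Sci.*, 72, 1990.

[14] A. Bertoni, G. Mauri, and M. Torelli. Some recursively unsolvable problems relating to isolated cutpoints in probabilistic automata. In *ICALP*, 1977.

[15] V. D. Blondel and V. Canterini. Undecidable problems for probabilistic automata of fixed dimension. *Theory Comput. Syst.*, 36, 2003.

[16] K. Ruohonen. Reversible machines and Post's correspondence problem for biprefix morphisms. *Elektron. Informationsverarb. Kybernet.*, 21, 1985.

[17] G. Birkhoff. Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.*, 85, 1957.

## A Finite Memory for Dominant Policies

Let $P$ have slack $\eta$, and let $b_h$ be the belief at $h$ under $P$. Put $\delta=\eta/(6nc)$.

Order the support of a belief $b$ as $s_1,\dots,s_k$ by decreasing probability, breaking ties in a fixed way. Its *gaps* are $d_i=\ln(b(s_i)/b(s_{i+1}))$. Its *cell* consists of the ordered support and the integers $\lfloor\log_{1+\delta}(1+d_i)\rfloor$.

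**Lemma 1.** *If $h$ is nonempty and $b'$ has the same cell as $b_h$, then $B(h)$ contains a neighborhood of $b'$ among the beliefs with that support.*

*Proof.* Let $W_1,\dots,W_T$ be the matrices of $P$ along $h$. Put $f_t=b_0W_1\cdots W_t$, and let $x_t=\ln f_t$ on its support. For a $\delta$-Lipschitz function $g:\mathbb R\to\mathbb R$ with $g(0)=0$, define
$$\tilde f_t(s)=f_t(s)e^{g(x_t(s))}.$$
We first show that nature can produce these vectors.

Fix $s'$ in the support of $f_{t+1}$, and consider the distribution $w(s)=f_t(s)W_{t+1}(s,s')/f_{t+1}(s')$. Where $w(s)>0$, we have $|x_t(s)-x_{t+1}(s')|\le c+\ln(1/w(s))$. Hence
$$\frac{(\tilde f_tW_{t+1})(s')}{\tilde f_{t+1}(s')}=\sum_sw(s)e^{g(x_t(s))-g(x_{t+1}(s'))}$$
lies between $e^{-c\delta}\sum_sw(s)^{1+\delta}$ and $e^{c\delta}\sum_sw(s)^{1-\delta}$. These two sums are at least $n^{-\delta}$ and at most $n^\delta$, respectively. The ratio therefore lies in $[e^{-2c\delta},e^{2c\delta}]$.

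Also, $\tilde f_0$ is within a factor $e^{c\delta}$ of $b_0$. Starting from $b_0$, nature thus obtains $\tilde f_1,\dots,\tilde f_T$ by diagonal scalings whose logarithms have absolute value at most $3c\delta\le\eta/2$.

The gaps of $b'$ and $b_h$ satisfy $|d_i'-d_i|\le\delta(1+d_i)$. Write $d_i'-d_i=e_i+e_i'$, with $|e_i|\le\delta d_i$ and $|e_i'|\le\delta$. Choose $g$ piecewise linear with
$$g(x_T(s_i))-g(x_T(s_{i+1}))=e_i.$$
An additional scaling in the last step, with logarithms of absolute value at most $n\delta<\eta/2$, supplies the $e_i'$ and yields $b'$. The unused slack yields a neighborhood. ∎

**Proof of Theorem 1.** Let $\pi$ be dominant. We may take it to be deterministic. Indeed, each action it uses at a reached history is optimal there against every $\theta$, so any selection among these actions is again dominant.

Suppose nonempty reached histories $h,h'$ have the same cell. By Lemma 1, $B(h)\cap B(h')$ contains a relatively open set of beliefs with their common support. At either history, nature can produce any belief in this set and then start any policy $\theta$ afresh. Both $\pi_h$ and $\pi_{h'}$ must be optimal from that belief against $\theta$. Their values are linear in the belief, so
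$$V^{\pi_h,\theta}(s)=V^{\pi_{h'},\theta}(s)\quad\text{for all }\theta\text{ and all }s\in\operatorname{supp}b_h.\tag{1}$$

We now build a controller whose nodes are reached histories, starting with the empty history. Node $h$ plays $a=\pi(h)$. On a possible observation $o$, it moves to an existing nonempty history with the cell of $hao$, if there is one. Otherwise, we add $hao$ as a node.

The first $K$ added nodes have length at most $K$ and distinct cells. Their gaps are at most $c(K+1)$, so
$$K\le(n+1)^n\big(1+\log_{1+\delta}(1+c(K+1))\big)^n.$$
This fails for $K=\lceil(nc/\eta)^{Cn}\rceil$ with a sufficiently large absolute constant $C$. The construction therefore stops within the claimed bound.

Let $E$ be the supremum of the absolute difference between the values of the controller started at $h$ and of $\pi_h$. The supremum ranges over nodes $h$, states in $\operatorname{supp}b_h$ and nature policies. The first actions agree, and (1) applies to the continuations. Thus $E\le\gamma E$, so $E=0$ and the controller is dominant. ∎

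## B Computing the Radius of Dominance

### B.1 Steering and rescaling

In this appendix, a *letter* is any nonnegative $n\times n$ matrix with row sums at most $1$ and nonzero entries at least $e^{-c}$, where $c\ge1$. A *word* $v$ is a nonempty sequence of letters, and $[v]$ is their product. The nonzero entries of $[v]$ lie in $[e^{-c|v|},1]$. The *pattern* of $v$ is the Boolean matrix that marks these entries.

**Lemma 2 (Steering).** *Let $v=W_1\cdots W_\ell$, and let $f,f'$ be nonnegative vectors with $e^{-\eta\ell}f\le f'\le e^{\eta\ell}f$. There are diagonal matrices $D_t$, with diagonal entries in $[e^{-\eta},e^\eta]$, such that*
$$fW_1D_1\cdots W_\ell D_\ell=f'[v].$$

*Proof.* Multiplication by $W_1$ preserves both inequalities. Choose $D_1$ to replace $\ell$ by $\ell-1$ in them, and repeat. ∎

Call $v$ *$(\delta,N)$-scalable* if, for every $\lambda\in(0,1]$, there is a word $v'$ over the letters of $v$, with the same pattern, such that
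$$\big||v'|-\lambda|v|\big|\le\delta\lambda|v|+N,\qquad \big|\ln[v']_{ij}-\lambda\ln[v]_{ij}\big|\le\delta\lambda|v|+N$$
for all nonzero entries. We call $v'$ a *rescaling* of $v$ by $\lambda$.

**Lemma 3 (Rescaling).** *For every $\delta\in(0,1]$, there is an $N$, computable from $n,c,\delta$, such that every word is $(\delta,N)$-scalable.*

*Proof.* Add an isolated state with entry $1/e$ to every letter, increasing $n$ by one. The condition on lengths then follows from the condition on entries.

For $v=v_1\cdots v_k$ and a nonzero entry $(i,j)$, we have
$$0\le\ln[v]_{ij}-\max_{i=i_0,i_1,\dots,i_k=j}\ \sum_{r=1}^k\ln[v_r]_{i_{r-1}i_r}\le k\ln n.\tag{2}$$
If each factor is $(\alpha,N)$-scalable, rescaling factor by factor thus shows that $v$ is $(\alpha,k(N+\ln n))$-scalable. A single letter is $(0,c)$-scalable.

Simon's theorem [13] concerns a morphism from words to a finite semigroup $F$. It gives every word a factorization tree of height at most $9|F|$ whose leaves are letters. Each inner node has either two children, or children that all map to the same idempotent. We apply it to patterns, so the height is at most $H=9\cdot2^{n^2}$.

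Fix an integer $K\ge H(2n+3)c/\delta$. We show that each level increases $\alpha$ by at most $(2n+3)c/K$ and increases $N$ computably. Binary nodes are already covered. So let $v$ be a product of $(\alpha,N)$-scalable factors with a common idempotent pattern $E$, where $\alpha+3c/K\le1$. Below, $O(1)$ denotes a bound computable from $n,c,K,N$.

The relation $E$ is transitive. A *class* is a maximal nonempty set $C$ such that $E$ holds on all of $C\times C$. Call an entry *internal* if both indices belong to one class. An $E$-path between states of a class stays in that class, and every $E$-path uses fewer than $n$ non-internal entries.

*Step 1: Internal entries.* Let $u$ be a product of consecutive factors. We construct $u'$ with pattern $E$ whose error on internal entries is at most
$$(\alpha+3c/K)\lambda|u|+O(1).\tag{3}$$
If $u$ has at most $K$ factors, rescale them separately. Otherwise, divide its factors into runs of $K$, followed by a remainder of between $1$ and $K$ factors. Choose a shortest factor in each run as its *connector*, and cut after each connector. This gives
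$$u=u_0g_1\cdots g_ru_*.$$
Each piece has at most $2K$ factors, and each piece except $u_*$ ends in a connector. The connectors have total length $Z\le|u|/K$.

Fix a class $C$. Put $m_g(i)=\sum_{j\in C}[g]_{ij}$ and $\varphi_C(g)=\ln\max_{i\in C}m_g(i)$. A connector $z$ has row sums at most $1$ and entries at least $e^{-c|z|}$ on $C\times C$. If $g$ ends in $z$, it follows that
$$e^{-c|z|}m_g(i)\le[g]_{ij}\le m_g(i)\qquad(i,j\in C).$$
Therefore, for $i,j\in C$,
$$0\le\Big(\ln m_{u_0}(i)+\sum_l\varphi_C(g_l)+\ln\max_{k\in C}[u_*]_{kj}\Big)-\ln[u]_{ij}\le cZ.\tag{4}$$
The first inequality follows by multiplying maximal row sums. The second follows by passing through a maximizing state at every cut.

Associate with $g_l$ the vector $\psi_l$ consisting of all numbers $\varphi_C(g_l)$, its length, and the length of its connector. By Carathéodory's theorem for cones,
$$\lambda\sum_l\psi_l=\sum_{l\in I}\mu_l\psi_l,\qquad \mu_l\ge0,\quad |I|\le n+2.$$
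Build $u'$ as follows, rescaling factor by factor throughout:

1. Start with $u_0$ rescaled by $\lambda$.
2. For each $l\in I$, append $\lfloor\mu_l\rfloor$ copies of $g_l$. If the fractional part of $\mu_l$ is nonzero, also append $g_l$ rescaled by that part.
3. End with $u_*$ rescaled by $\lambda$.

Only $O(1)$ factors are rescaled. Hence the connectors of $u'$ have total length at most $2\lambda Z+O(1)$. The parenthesized expression in (4) for $u'$ differs from $\lambda$ times that for $u$ by at most $\alpha\lambda|u|+O(1)$. Applying (4) to both words proves (3). The added state is internal, so we also get $|u'|\le2\lambda|u|+O(1)$.

*Step 2: All entries.* Split $v$ into at most $2K$ chunks, each of which is a single factor or has length at most $|v|/K$. To do so, isolate the factors containing the positions $j|v|/K$ for $1\le j\le K$. Rescale single factors directly, and apply Step 1 to the other chunks.

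On a non-internal entry of such a chunk, both compared logarithms lie between $-2c\lambda|v|/K-O(1)$ and $0$. Each path uses fewer than $n$ such entries. By (2) and (3), the total error is at most
$$\big(\alpha+(2n+3)c/K\big)\lambda|v|+O(1),$$
which completes the induction. ∎

### B.2 Proof of Theorem 2

Take a reachable belief of $\mathcal M$. It is the normalization of $b_0[w]$ for a word $w$ of matrices $P_{a,o}$. We will construct a short word over these letters and insert diagonal scalings as in Lemma 2. By the slack assumption, the result is realizable in $\mathcal M'$.

Put $\kappa=\eta/8$, and let $N_1$ be given by Lemma 3 for accuracy $\kappa/4$. Choose an integer $\ell_0$ with
$$2(N_1+c+2\ln n)/\ell_0\le\kappa/2,\qquad 2ne^{-c\ell_0}\le\delta.$$
Set $\ell_j=2^j\ell_0$. We may assume $|w|>\ell_0$. Write
$$w=w_{J+1}w_J\cdots w_1w_0,$$
where $|w_0|=\ell_0$, $|w_j|=\ell_{j-1}$ for $1\le j\le J$, and $1\le|w_{J+1}|\le\ell_J$.

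*Step 1: Profiles.* For $0\le j\le J$, let $f_j$ be the unnormalized belief just before $w_j$, when $\ell_j$ letters remain. Let $S_j$ be its support. Let $L_j\subseteq S_j$ contain the *live* states, meaning those whose rows in $[w_j\cdots w_0]$ are nonzero. For $j\ge1$, every state of $L_j$ has a successor in $L_{j-1}$ under $w_j$, and no state of $S_j\setminus L_j$ has one.

For a real vector $x$, define the truncation
$$\tau(x)(s)=\max\{-3c,\ x(s)-\max x\}.$$
This map is $2$-Lipschitz in the maximum norm. The *profile* of $f$ on $L$ at scale $\ell$ is $\tau(\ell^{-1}\ln f|_L)$. Let $y_j$ be the profile of $f_j$ on $L_j$ at scale $\ell_j$.

For $1\le j\le J$, define $\Phi_j(x)=\tau(z)$, where
$$z(s')=\max_{s\in L_j}\Big(2x(s)+\frac{\ln[w_j]_{ss'}}{\ell_{j-1}}\Big),\qquad s'\in L_{j-1}.$$
Say that two vectors with maximum $0$ *match* if, in each coordinate, they are equal or both at most $-2c$. Matching vectors have the same image under $\Phi_j$. Indeed, $\max z\ge-c$, while a coordinate at most $-2c$ contributes at most $-4c$, and truncation erases such contributions. Replacing sums by maxima therefore gives
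$$\|y_{j-1}-\Phi_j(y_j)\|_\infty\le2\ln n/\ell_0.\tag{5}$$

*Step 2: Removing repetitions.* Partition $[-3c,0]$ into intervals of length at most $\kappa$. The *type* of index $j$ consists of $S_j$, $L_j$ and the intervals containing the coordinates of $y_j$. There are at most $Q=4^n\lceil3c/\kappa\rceil^n$ types.

Start at $J$ and jump to the smallest index of the same type. If that index is positive, decrease it by one and repeat. The indices to which we jump form a sequence
$$j_r>\dots>j_1>j_0=0$$
with distinct types. Thus $r<Q$ and $j_i\ge i$. Moreover, $J$ has the type of $j_r$, and $j_i-1$ has the type of $j_{i-1}$.

Our new word starts with $w_{J+1}$ rescaled by $2^{r-J}$. It continues with $w_{j_i}$ rescaled by $2^{i-j_i}$, for $i=r,\dots,1$, and ends with $w_0$ itself. By our choice of constants, piece $i$ has length between $\ell_i/4$ and $\ell_i$, and the initial piece has length at most $2\ell_r$. The total length is at most $N=2^{Q+1}\ell_0$.

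*Step 3: Correcting errors.* We maintain the following invariant. Before piece $i$, the current vector $f$ has support $S_{j_i}$, and its profile on $L_{j_i}$ at scale $\ell_i$ is within $2\kappa$ of $y_{j_i}$.

After the initial piece, Lemma 3 puts this profile within $\kappa/2+2(N_1+c)/\ell_0\le\kappa$ of $y_J$. Equality of types establishes the invariant for $i=r$.

Suppose the invariant holds before piece $i$, and write $j=j_i$. Normalize $f$ to have maximum $1$ on $L_j$, and put $x=\ell_i^{-1}\ln f|_{L_j}$.

- If $y_j(s)>-3c+2\kappa$, then $|x(s)-y_j(s)|\le2\kappa$. Replace $f(s)$ by $e^{\ell_iy_j(s)}$.
- At every other live state, both $x(s)$ and $y_j(s)$ are at most $-3c+4\kappa\le-2c$. Leave these entries, and the non-live entries, unchanged.

Call the result $f'$. Then $\ell_i^{-1}\ln f'|_{L_j}$ matches $y_j$, and $f'$ is within a factor $e^{2\kappa\ell_i}=e^{\eta\ell_i/4}$ of $f$. Piece $i$ has at least $\ell_i/4$ letters. By Lemma 2, nature can make its output exactly what it would have been from $f'$ without scalings.

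If $i\ge1$, this output has support $S_{j-1}$. By Lemma 3, its profile on $L_{j-1}$ at scale $\ell_{i-1}$ is within
$$\kappa/2+2(N_1+\ln n)/\ell_0$$
of $\Phi_j(y_j)$. By (5), it is within $\kappa$ of $y_{j-1}$. Equality of types restores the invariant.

If $i=0$, normalize $f_0$ to have maximum $1$ on $L_0$ as well. Each live coordinate of $f'$ and $f_0$ is then either equal or at most $e^{-2c\ell_0}$ in both. Hence
$$\|f'[w_0]-f_0[w_0]\|_1\le ne^{-2c\ell_0}.$$
Both outputs have norm at least $e^{-c\ell_0}$, and they have the same support. Their normalizations differ by at most $2ne^{-c\ell_0}\le\delta$.

*Step 4: Controllers.* Apply the same argument to pairs of states and controller nodes. The letter for $P_{a,o}$ has entry $P_{a,o}(s,s')$ from $(s,q)$ to $(s',q')$ if $q$ plays $a$ and moves to $q'$ on $o$. All other entries are zero. A word with a nonzero forward vector follows the controller. That vector occupies one node at a time, so the required scalings are scalings on $S$. Equality of the final supports gives equality of the final nodes. ∎

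### B.3 Proof of Theorem 3

For a deterministic policy $\sigma$, let $\underline V^\sigma(s)$ and $\overline V^\sigma(s)$ be its worst and best values from $s$ over all nature policies. Let $\overline Q(b,a)$ be the supremum of $b\cdot\overline V^\sigma$ over deterministic policies starting with $a$.

**Lemma 4.** *A deterministic policy $\pi$ is dominant if and only if*
$$b\cdot\underline V^{\pi_h}\ge\overline Q(b,a)\tag{6}$$
*for every history $h$ it reaches, every $b\in B(h)$, and every $a\ne\pi(h)$.*

*Proof.* If (6) fails, nature can induce $b$ at $h$, minimize after action $\pi(h)$, and maximize after action $a$. Deviating at $h$ is then profitable.

Conversely, fix $\theta$ and a deterministic alternative policy. Condition on each history at which that policy first deviates. There, $\pi$ receives at least the left side of (6), and the alternative receives at most the right side. Summing shows that $\pi$ is at least as good. Randomized alternatives are mixtures of deterministic ones. ∎

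In a lift with $\varepsilon>0$, choose a worst-case nature policy for a dominant $\pi$ that always uses the lowest rewards. Against it, a first deviation receives at most $\overline Q(b,a)-2\varepsilon$ and is strictly worse. Thus $\pi$ is the unique optimal policy, as claimed in Section 4.

**Proof of Theorem 3.** Put $g=\varepsilon'-\varepsilon$. Enumerate the controllers within the bound of Theorem 1 for $M_{\varepsilon'}$. Given a controller, let $\sigma_q$ be the policy starting at node $q$, with first action $a_q$. For a radius $e$, define
$$F_e(q,b)=\max_{a\ne a_q}\overline Q_e(b,a)-b\cdot\underline V_e^{\sigma_q}.$$
By Lemma 4, the controller is dominant in $M_e$ exactly when $F_e\le0$ at all reachable pairs $(q,b)$.

The function $F_e$ is Lipschitz in $b$ with constant $\Lambda=2(\|R\|_\infty+1)/(1-\gamma)$. The wider reward intervals give
$$F_{\varepsilon'}\ge F_\varepsilon+2g.$$
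Moreover, $F_e$ is computable to any precision. Truncating the discounted sums leaves finitely many deterministic policies, each of which can be evaluated by finite-horizon dynamic programming.

Take $N$ from Theorem 2 for $M_\varepsilon$, $M_{\varepsilon'}$, this controller, and $\delta=g/\Lambda$. Let $m$ be the maximum of $F_{\varepsilon'}$ over pairs reachable in $M_{\varepsilon'}$ within $N$ steps. These beliefs are images of finitely many rational polytopes under explicit rational maps whose denominators have a known positive lower bound. We can thus compute $\tilde m$ with $|\tilde m-m|\le g/2$. Accept the controller if $\tilde m\le g/2$.

An accepted controller has $m\le g$. At every pair reachable in $M_\varepsilon$, Theorem 2 then gives
$$F_\varepsilon\le F_{\varepsilon'}-2g\le m+\Lambda\delta-2g\le0.$$
It is therefore dominant in $M_\varepsilon$. Conversely, a controller that is dominant in $M_{\varepsilon'}$ has $m\le0$ and is accepted. If none is accepted, Theorem 1 shows that $M_{\varepsilon'}$ has no dominant policy.

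Dominance persists when the radius decreases. The two outcomes therefore establish $\rho(M)\ge\varepsilon$ or $\rho(M)\le\varepsilon'$, respectively. Running the algorithm on consecutive points of a fine grid approximates $\rho(M)$. ∎

## C Limits of Solvability

### C.1 Proof of Theorem 4

Start with a POMDP whose rewards are scaled so that $|R|\le1$. If necessary, make it noisy by appending an independent fair bit to each observation. Add a hidden fair coin $z\in\{-1,1\}$ to the state, tossed afresh at every step. Use the reward
$$R(s,a)+z\big(L+r(a)\big),$$
where $L>2/(1-\gamma)$ and $r:A\to[0,1]$ will be chosen below.

In the lift, let $\theta^-$ lower every reward by $\varepsilon$ and multiply the probability of each outcome with next coin $z'$ by $1-\varepsilon z'$. New coins then have mean $-\varepsilon$ and remain independent of the other dynamics. Against $\theta^-$, every continuation policy has value
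$$zL-\frac{\varepsilon(1+\gamma L)}{1-\gamma}+e,\qquad |e|\le\frac2{1-\gamma},$$
from state $(s,z)$. Thus every outcome with $z'=-1$ is worse than every outcome with $z'=1$. Each group has nominal probability $1/2$, so $\theta^-$ solves nature's Bellman minimization at every history. It is a worst case for every agent policy, and the same argument applies under full observability.

The lifted uncertainty sets are centrally symmetric, so their centroids give the nominal model.

For (a), take $r=0$. Up to constants, the robust, center, RMDP and stationary objectives all equal the original objective. They therefore have the same optimal policies. The threshold problem for discounted POMDP values is undecidable [3]. Infinite memory is needed, for example, when the agent repeatedly guesses a fixed hidden bit from independent, symmetrically noisy readings, since it must track their majority.

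For (b), take a probabilistic automaton with acceptance probabilities $\operatorname{acc}(w)$. It is undecidable whether some word has $\operatorname{acc}(w)>1/2$ [3]. Add a letter that keeps each original state with probability $1/2$, and otherwise moves to an accepting or a rejecting sink with equal probability. Each occurrence of this letter halves $2\operatorname{acc}(w)-1$.

Let the POMDP apply uniformly random, observed letters. Its actions, *pass* and *bet*, do not affect the dynamics. Passing has $R=r=0$. Betting has $r=1$, with $R=1$ in accepting states and $R=-1$ elsewhere. After a nonempty word $w$, the advantage of betting is $2\operatorname{acc}(w)-1$ against the center and $2\operatorname{acc}(w)-1-\varepsilon$ against $\theta^-$.

If no word has acceptance probability above $1/2$, always passing is optimal for both objectives at every radius. Otherwise, for each $\varepsilon>0$, padding with the new letter gives a nonempty word with
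$$0<2\operatorname{acc}(w)-1<\varepsilon.$$
After this word, every center-optimal policy bets and every robustly optimal policy passes. ∎

### C.2 Proof of Theorem 5

Given pairs $(u_i,v_i)$ of nonempty words over $\{1,2\}$, it is undecidable whether an infinite sequence of indices gives equal concatenations [16]. We may assume there are at least two pairs.

Use states $(s_1,s_2)\in\{0,1\}^2$. At each step, draw an index $i$ uniformly and reveal it. Update the two bits independently so that their means change according to
$$x\mapsto0.u_i+4^{-|u_i|}x,\qquad y\mapsto0.v_i+4^{-|v_i|}y,$$
where expansions are in base $4$. All transition probabilities are positive. Start with $x=0$ and $y=3/4$. Action $a\in\{-1,1\}$ earns $a(s_1-s_2)$ and does not affect the dynamics.

After history $h$, the digits of $x_h$ and $y_h$ are the two concatenations, taken in reverse index order, with a final digit $3$ in $y_h$. The difference between the nominal action values is $2|x_h-y_h|$, which is always positive. By compactness and the uniqueness of base-$4$ expansions over $\{1,2\}$, its infimum is zero exactly when an infinite solution exists.

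If the infimum is zero, no lift with $\varepsilon>0$ has a dominant policy, because Lemma 4 would force every difference to be at least $2\varepsilon$.

Suppose the infimum is positive. Positive matrices strictly contract Hilbert's projective metric [17], and each perturbed step adds at most $\ln\frac{1+\varepsilon}{1-\varepsilon}$ to that distance. Hence every belief in $B(h)$ is within $O(\varepsilon)$ of the nominal belief, uniformly in $h$. Best and worst discounted values are also uniformly within $O(\varepsilon)$ of the nominal values. For small $\varepsilon$, the nominally optimal policy therefore satisfies (6).

Thus $\rho(M)>0$ exactly when no infinite solution exists. ∎
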